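\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\uw}{\underline{w}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}

\title{Batched Adaptive Network Formation\\ with Many Latent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A manager who repeatedly assigns $n$ workers to teams can describe them by $K$ latent types and learn from each batch of $m$ tasks through a weighted stochastic block model. Xu and Zhou (2025) justify treating the variational estimates of this model as normal signals by showing that they behave as if types were observed. Their theorem concerns pairs and a fixed $K$, and its proof needs $m\gg n\log n$.

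We prove this oracle property for teams of any fixed size $r$ and any $K=o(m^{1/r})$, with $m$ of order $n\log n$. The range of $K$ cannot be enlarged, even if types are observed. Under uniform assignment, and under a class of adaptive policies, the threshold for equivalence of the variational and complete-data likelihoods is set by the expected number $\cE$ of mistakes of an oracle that classifies one worker at a time. Equivalence holds if $\cE$ is polynomially small and fails if it is polynomially large. Efficiency survives beyond this threshold: all $K^r$ production estimates jointly match their complete-data counterparts if $\cE$ is polynomially smaller than $\sqrt{m/K^r}$.
\end{abstract}

\section{Introduction}

Many organizations produce through networks that they design themselves. A firm staffs projects, a school forms study groups, and a platform introduces users to one another. Agents are the \textit{nodes} of such a network, teams are its \textit{edges}, and team outputs are the \textit{edge weights}. The designer sees the outputs, but not the traits that make some teams work better than others.

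\citet{XZ25} approach this problem with a weighted stochastic block model (WSBM), which they refit by variational approximation after every batch. Their main result, Theorem~2, says that the variational estimates have the same normal limit as the maximum likelihood estimates (MLEs) computed from the true types. Their Theorem~1 says the same of the marginal MLE. These results are what allow a batch to be summarized by a Gaussian signal.

The flexibility of the model comes from the number of types $K$, which their theory holds fixed. With more data one would like to distinguish more types, and to study teams of $r>2$ agents. There are then $K^r$ production parameters. If types were observed, each could be estimated consistently as soon as the number of tasks per parameter, $N=m/K^r$, diverged. We show that latent types impose no further restriction on the growth of $K$, even when each agent performs only $O(\log n)$ tasks. For pairs this allows any $K=o(\sqrt{n\log n})$, so the model may have more parameters than agents.

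Our results are stated in terms of an \textit{oracle error} $\cE$, the expected number of mistakes made when each agent is classified with knowledge of the parameters and of everybody else's type. Under our assumptions, when $m\asymp n\log n$ and up to factors $n^{o(1)}$ and polynomially small terms, they read as follows. The maximized variational criterion exceeds the maximized complete-data log-likelihood by at most $\cE$, and this is the true order when $\cE$ is polynomially large. The squared distance between the variational and complete-data estimates, standardized and summed over all $K^r$ coordinates, is at most $\min\{\cE,\cE^2/N\}$. The first statement locates the threshold for likelihood equivalence. The second gives efficiency in regimes where both the number of types and the number of misclassified agents grow polynomially.

Three steps of the usual fixed-$K$ argument break down. First, the $K^n$ labelings have entropy comparable to the log-likelihood itself, so a union bound loses the threshold. We instead give each task to one of its members and show that a fraction $1/(r+1)$ of an agent's tasks already classifies most agents. Second, $N$ may diverge so slowly that some type combinations are never observed. We control the effect of refitting the parameters without uniform consistency. Third, there are $K!$ relabelings of each partition. An entropy inequality for product distributions shows that the variational criterion gains almost nothing from them.

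\subsubsection*{Related literature}

The network production model follows \citet{Bon21} and \citet{XZ25}, and the latter leave teams larger than two open. Their subsequent paper \citep{XZ26} also relies on an oracle property for a fixed number of types. For fixed $K$, likelihood and variational theory for block models was developed by \citet{BC09}, \citet{CDP12} and \citet{BCCZ13}, and for weighted or sampled data by \citet{BKM20} and \citet{MT20}. The last two papers point out the role of symmetric parameters, which appears in our Theorem~\ref{thm:mle}. \citet[Section~5]{BCCZ13} list growing $K$ as unresolved. We use their strategy of comparing the profile likelihoods of all labelings.

With growing $K$, \citet{CWA12} show that the misclassified fraction vanishes for $K=O(\sqrt n)$ and polylogarithmic degrees, and \citet{ZZ20} obtain optimal clustering rates for mean-field iterations in the two-parameter planted partition model. \citet{LWY26} obtain the optimal clustering exponent for variational EM with a general block matrix and fixed $K$. These papers study the recovery of labels, while we study the equivalence of likelihoods and of parameter estimates in growing dimension.

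The oracle test for a single node and the device of splitting edges come from the literature on exact recovery \citep{AS15,ABH16,Abb18}; see \citet{JL15} for weighted graphs and \citet{ZT21} for hypergraphs. We use fractional moments as in \citet{Gal65}. Our way of passing from known to unknown parameters is in the spirit of universal decoding \citep{FL98}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimators. Section~\ref{sec:results} states the results, Section~\ref{sec:online} applies them across batches, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{Online Formation of Teams}\label{sec:model}

\subsection{Setup}

Agent $i\in[n]=\{1,\dots,n\}$ has type $Z_i\in[K]$, where $K\ge2$ is known and may depend on $n$. The \textit{class} of type $a$ is $V_a=\{i:Z_i=a\}$, of size $n_a$. A \textit{team} is an ordered tuple $\bi$ of $r$ distinct agents, with $r\ge2$ fixed. In a batch, task $j\in[m]$ is performed by team $\bi(j)$ and has outcome $Y_j$. A \textit{cell} is a type combination $\kappa\in[K]^r$, and $z(\bi)$ is the cell of team $\bi$ under a labeling $z\in[K]^n$. We write
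\[
d=m/n,\qquad N=m/K^r .
\]

\begin{assumption}[Production]\label{as:prod}
Given the teams, the types and the past, outcomes are independent, and $Y_j$ has density $p_{\theta_\kappa}$ with $\kappa=Z(\bi(j))$. Here $p_\vartheta(y)=\exp(\vartheta y-A(\vartheta))$ is a fixed exponential family with $A$ finite on $\mathbb R$ and $A''>0$. Every $\theta_\kappa$ lies in a fixed compact interval $\Theta$.
\end{assumption}

This covers binary outcomes, Poisson counts, and normal outcomes with known variance. The array $\theta$ has no prescribed functional form.

\subsection{Batched Policies}

\begin{assumption}[Clipped Policy]\label{as:pol}
Given the types, the earlier batches and any preliminary randomization by the decision maker, the $m$ teams are independent. Each equals $\bi$ with probability $w_\bi/\{n(n-1)\cdots(n-r+1)\}$, where $\uw\le w_\bi\le\bar w$ for constants $0<\uw\le1\le\bar w$.
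\end{assumption}

The weights $w_\bi$ may depend arbitrarily on what is conditioned on. For instance, the decision maker may impute types in balanced groups, draw cells with probabilities of order $K^{-r}$, and staff each cell at random. The policy is \textit{uniform} if all $w_\bi=1$. Until Section~\ref{sec:online} we study one batch and treat $Z$ and $w$ as fixed.

\begin{remark}
These primitive conditions replace the high-level concentration and modularity conditions of \citet{XZ25}. They cover the normal and binary outcomes considered there. They do require a compact $\Theta$ and randomized teams.
\end{remark}

\section{Variational Estimation}\label{sec:est}

Let $\phi=(\pi,\vartheta)$ range over distributions $\pi$ on $[K]$ and arrays $\vartheta\in\Theta^{K^r}$. The complete-data, marginal and profile likelihoods are
\[
f_\phi(z)=\prod_{i}\pi(z_i)\prod_{j}p_{\vartheta_{z(\bi(j))}}(Y_j),\qquad
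g_\phi=\sum_z f_\phi(z),\qquad F(z)=\max_\phi f_\phi(z).
\]
The complete-data MLE attains $F(Z)$. Its components are $n_a/n$ and $\hat\theta^f_\kappa$, the MLE from the $m_\kappa$ tasks in cell $\kappa$. An empty cell receives a fixed point of $\Theta$. Since types are identified only up to a permutation $\tau$ of $[K]$, our benchmark is $f^*_\phi=\max_\tau f_\phi(\tau Z)$.

For a product distribution $q=\prod_iq_i$ on labelings, with entropy $H(q)$, the evidence lower bound \citep{DPR08} and its maximum are
\[
J_\phi(q)=\E_q\log f_\phi(z)+H(q),\qquad \bar J_\phi=\max_qJ_\phi(q).
\]
Point masses and Jensen's inequality give $f^*_\phi\le\exp(\bar J_\phi)\le g_\phi$. As in \citet{XZ25}, the \textit{variational estimate} $(\hat\pi,\hat\theta,\hat q)$ is a global maximizer of $J$.

\section{Asymptotic Results}\label{sec:results}

\subsection{The Oracle Error}

The \textit{context} $x$ of an agent in a task consists of the agent's position in the team and the true types in the other positions. Let $\theta(a,x)$ be the parameter of the cell obtained by placing type $a$ in context $x$. Let $\omega(x)$ be the product of the shares $n_c/n$ of the $r-1$ types $c$ in $x$. Put
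\[
h_s(\vartheta,\vartheta')=1-\int p_\vartheta^{1-s}p_{\vartheta'}^{s},\qquad s\in[0,1].
\]

\begin{assumption}[Sparse Batches with Many Types]\label{as:many}
As $n\to\infty$, we have $N\to\infty$ and $n/K\to\infty$. There are constants $\lambda_0,\delta>0$ and $\beta\ge1$ such that $d\ge\lambda_0\log n$, all $n_a$ lie in $[n/(\beta K),\beta n/K]$, and
\begin{equation}\label{eq:sep}
\sum_x\omega(x)\,h_{1/2}\big(\theta(a,x),\theta(b,x)\big)\ge\delta\qquad\text{for all }a\ne b .
\end{equation}
\end{assumption}

When $m\asymp n\log n$, the condition $n/K\to\infty$ follows from $N\to\infty$. For fixed $K$ and $\theta$, \eqref{eq:sep} follows from the distinct-columns condition of \citet{XZ25}. For $K\to\infty$, it holds with probability tending to one if the entries of $\theta$ are drawn independently from a fixed nondegenerate law, by Hoeffding's inequality and a union bound.

The condition $N\to\infty$ cannot be relaxed. If $N$ is bounded, any given cell is empty with probability bounded away from zero, so its parameter cannot be estimated consistently even when $Z$ is observed.

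Consider an oracle that knows $\theta$ and every type except $Z_i$. With $x_{ij}$ the context of $i$ in task $j$, define
\[
X_i(b)=\sum_{j:\,i\in\bi(j)}\log\frac{p_{\theta(b,x_{ij})}(Y_j)}{p_{\theta(Z_i,x_{ij})}(Y_j)},\qquad
U_i=\sum_{b\ne Z_i}e^{X_i(b)},\qquad \xi_i=\frac{U_i}{1+U_i}.
\]
If the oracle draws a type in proportion to its likelihood, as in Thompson sampling, it errs with probability $\xi_i$. The \textit{oracle error} is
\[
\cE=\E\,\Xi,\qquad\text{where }\ \Xi=\sum_i\xi_i .
\]
To bound it, let $\mu_i(x)$ be the expected number of tasks that $i$ performs in context $x$, and let
\[
\mathcal C_i(b)=\max_{s\in[0,1]}\sum_x\mu_i(x)\,h_s\big(\theta(Z_i,x),\theta(b,x)\big).
\]
This is a Chernoff--Hellinger divergence in the sense of \citet{AS15}, and the next result is a standard Chernoff computation.

\begin{proposition}\label{prop:E}
Under Assumptions~\ref{as:prod}--\ref{as:many}, $\mathcal C_i(b)\ge(\uw\delta-o(1))d$ for all $b\ne Z_i$, and
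\[
e^{-o(d)}\sum_i\max_{b\ne Z_i}e^{-\mathcal C_i(b)}\le\cE\le\sum_i\sum_{b\ne Z_i}e^{-\mathcal C_i(b)} .
\]
\end{proposition}

\subsection{Equivalence When Types Are Unobserved}

\begin{assumption}[Exploration]\label{as:exp}
There is a constant $\epsilon>0$ such that, for each $n$, at least one of the following holds:
\begin{itemize}
\item[(a)] the policy is uniform and $\cE\le e^{-\epsilon d}N$;
\item[(b)] $3r\log K\le\uw\delta d$.
\end{itemize}
\end{assumption}

Part (b) is automatic for large $n$ if $K=n^{o(1)}$. For every $K$ and every clipped policy, the inequality $m\ge 3r\,n\log n/(\uw\delta)$ implies (b), and by Proposition~\ref{prop:E} it also gives $\cE\le e^{-\uw\delta d/2}$ for large $n$.

Let $|z-Z|$ be the Hamming distance and $\ell(z)=\min_\tau|\tau z-Z|$. Both $F(z)$ and $\ell(z)$ depend only on the partition $P$ of the agents induced by $z$, so we also write $F(P)$ and $\ell(P)$. The following estimate underlies both equivalence theorems.

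\begin{proposition}\label{prop:key}
Let Assumptions~\ref{as:prod}--\ref{as:exp} hold. For every $\alpha>0$ there is $c_1\in(0,1]$ such that, with probability $1-O(e^{-c_1d})$,
\[
\sum_PF(P)\,e^{c_1d\,\ell(P)}\le F(Z)\exp\big(e^{\alpha d}\cE+e^{-d}\big).
\]
The sum is over all partitions into at most $K$ blocks.
\end{proposition}

Fix an arbitrarily small $\alpha>0$ and put
\[
G=e^{\alpha d}\cE+e^{-d/2}.
\]
We compare an estimate with the complete-data MLE through the bounds
\begin{equation}\label{eq:acc}
\begin{gathered}
\sum_i\big(1-\hat q_i(Z_i)\big)\le G,\qquad \sum_a|n\hat\pi(a)-n_a|\le G,\\
\sum_\kappa m_\kappa\big(\hat\theta_\kappa-\hat\theta^f_\kappa\big)^2\le\min\{G,\,G^2/N\}.
\end{gathered}
\end{equation}
We treat the marginal likelihood first.

\begin{theorem}\label{thm:mle}
Let Assumptions~\ref{as:prod}--\ref{as:exp} hold. Suppose there is a constant $\delta'>0$ such that, for every $k$ and every permutation $\sigma$ that moves $k$ types,
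\begin{equation}\label{eq:asym}
\sum_\kappa(\theta_{\sigma\kappa}-\theta_\kappa)^2\ge\delta'kK^{r-1}.
\end{equation}
Then for some $c>0$ the following hold with probability $1-O(e^{-cd})$.
\begin{itemize}
\item[(i)] For all $\phi$, $\ 0\le g_\phi-f^*_\phi\le(e^G-1)F(Z)$.
\item[(ii)] Every maximizer of $g_\phi$ can be relabeled to satisfy \eqref{eq:acc}, with $\hat q_i$ the posterior marginals at that maximizer.
\end{itemize}
\end{theorem}

Condition \eqref{eq:asym} rules out near-symmetries of $\theta$. Some such condition is needed, since $g_\phi\ge2f^*_\phi$ whenever a nontrivial permutation fixes $\phi$. Our main result, for the variational estimate, needs no such condition.

\begin{theorem}\label{thm:ve}
Let Assumptions~\ref{as:prod}--\ref{as:exp} hold. Then for some $c>0$ the following hold with probability $1-O(e^{-cd})$.
\begin{itemize}
\item[(i)] For all $\phi$, $\ 0\le \exp(\bar J_\phi)-f^*_\phi\le(e^G-1)F(Z)$. In particular,
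\[
0\le\max_\phi\bar J_\phi-\log F(Z)\le G .
\]
\item[(ii)] Every variational estimate can be relabeled to satisfy \eqref{eq:acc}.
\end{itemize}
\end{theorem}

If $\cE\le e^{-\epsilon d}$, we may take $\alpha<\epsilon$, and part (i) becomes uniform equivalence of the two likelihoods. We state it relative to $F(Z)$, much as \citet{BCCZ13} use likelihood ratios. It cannot hold uniformly on the logarithmic scale, because $\bar J_\phi-\log f_\phi^*=n\log K$ when $\vartheta$ is constant and $\pi$ is uniform. The bound in part (i) has the right order.

\begin{theorem}\label{thm:low}
Let Assumptions~\ref{as:prod}--\ref{as:many} hold, and suppose $\cE\ge e^{\epsilon d}$ for some constant $\epsilon>0$. For every $\alpha>0$, with probability tending to one,
\[
\max_\phi\log g_\phi-\log F(Z)\ \ge\ \max_\phi\bar J_\phi-\log F(Z)\ \ge\ e^{-\alpha d}\cE .
\]
\end{theorem}

Under a uniform policy, $\cE\le e^{-\epsilon d}$ implies Assumption~\ref{as:exp}(a). So, throughout the range of Assumption~\ref{as:many}, the variational and complete-data likelihoods are equivalent if $\limsup d^{-1}\log\cE<0$ and are not if $\liminf d^{-1}\log\cE>0$. The same dichotomy holds for every clipped policy that satisfies (b).

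\begin{remark}\label{rem:ex}
Take $r=2$, a uniform policy and $m\sim\lambda n\log n$. Put
\[
\Gamma_{ab}=\max_s\sum_x\omega(x)h_s(\theta(a,x),\theta(b,x)).
\]
Suppose either that $K$ is fixed and $\min_{a\ne b}\Gamma_{ab}\to\Gamma$, or that $\min_{b\ne a}\Gamma_{ab}\to\Gamma$ uniformly in $a$. If $K=n^{\gamma+o(1)}$, Proposition~\ref{prop:E} gives
\[
n^{1-\lambda\Gamma-o(1)}\le\cE\le n^{1+\gamma-\lambda\Gamma+o(1)} .
\]
Equivalence therefore fails for $\lambda\Gamma<1$, even with fixed $K$. (The sparsity assumption of \citet{XZ25} admits every $\lambda>0$, but their proof uses $m\gg n\log n$.) It holds for $\lambda\Gamma>1+\gamma$. Since $\gamma\le1/2$, moving from two types to the largest admissible number raises the required batch size by at most one half, for given $\Gamma$.
\end{remark}

\begin{remark}
For general policies, a small $\cE$ cannot replace Assumption~\ref{as:exp}. Take $r=2$, $d\sim40\log n$, and $K\asymp n^{1/3}$ equal classes indexed by the nonzero vectors of a space $\mathbb F_2^k$. Let outcomes be $\mathcal N(\theta_{ab},1)$ with $\theta_{ab}=\langle a,b\rangle\in\{0,1\}$. Give weight $1/40$ to pairs with $\theta_{ab}=1$ and a common weight, necessarily above one, to the rest.

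For $a\ne b$, at least a quarter of the types $c$ have $\theta_{ac}=0$ and $\theta_{bc}=1$. Hence $\mathcal C_i(b)\ge(1-e^{-1/8}-o(1))d/2\ge2\log n$ and $\cE\le K/n$. Yet the labeling with one block and parameter zero gains $n\log K$ in the type probabilities and loses only $(1/160+o_P(1))m$ in the outcomes. Its log-likelihood exceeds $\log F(Z)$ by $(1/12+o_P(1))n\log n$.
\end{remark}

\section{Gaussian Signals for the Online Policy}\label{sec:online}

We now index batches by $t=1,\dots,T$, with $T$ fixed. Let $\psi_t(\kappa)$ be the conditional probability that a task of batch $t$ falls in cell $\kappa$.

\begin{corollary}\label{cor}
Suppose that, with probability tending to one, every batch satisfies Assumptions~\ref{as:prod}--\ref{as:exp} with common constants and
\begin{equation}\label{eq:eff}
\cE_t\le e^{-\epsilon d_t}\sqrt{N_t}.
\end{equation}
Let the entries of $\theta$ be bounded away from the endpoints of $\Theta$. After relabeling, the variational estimates have the following properties.
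\begin{itemize}
\item[(i)] In each batch, $\sum_\kappa m_{t,\kappa}(\hat\theta_{t,\kappa}-\hat\theta^f_{t,\kappa})^2=o_P(1)$.
\item[(ii)] For $t\le T$ and any fixed number of distinct cells $\kappa$, which may vary with $n$, the variables
\[
\sqrt{m_t\psi_t(\kappa)A''(\theta_\kappa)}\,\big(\hat\theta_{t,\kappa}-\theta_\kappa\big)
\]
converge jointly to independent standard normals.
\item[(iii)] If types are i.i.d.\ with all $\pi(a)\asymp1/K$, then
\[
\sqrt n\,(\hat\pi_t(a)-\pi(a))\big/\sqrt{\pi(a)(1-\pi(a))}\Rightarrow\mathcal N(0,1).
\]
\end{itemize}
Under \eqref{eq:asym}, the marginal MLE has the same properties.
\end{corollary}

These are the variances of the complete-data MLE. The normal signals used in the updating rule of \citet{XZ25} thus remain available with many types and larger teams. Exact classification is not required. In Remark~\ref{rem:ex}, \eqref{eq:eff} holds when $\lambda\Gamma>1/2+2\gamma$. If $0<\gamma<1/4$ and $1/2+2\gamma<\lambda\Gamma<1$, then the oracle makes polynomially many mistakes and the likelihoods are not equivalent, while all $n^{2\gamma+o(1)}$ production estimates jointly match the complete-data MLE.

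\section{Conclusion}\label{sec:concl}

With logarithmic workloads and separated types, variational estimation of a WSBM is efficient over the whole range of $K$ in which the complete-data estimates are consistent. Several questions remain open. We do not claim that \eqref{eq:eff} is necessary for normality, and we do not decide likelihood equivalence in the window $\log\cE=o(d)$. Our theorems concern global maximizers, and say nothing about the cost of finding them. Deterministic matchings and an unknown $K$ are also outside their scope.

\appendix
\section{Proofs}\label{app}

The letter $C$ denotes constants that depend only on those in the assumptions, and so does $c$ unless stated otherwise. Auxiliary parameters such as $\alpha,\zeta,\eta$ are fixed before $n\to\infty$, and inequalities are asserted for large $n$. Let $D$ be the length of $\Theta$, and put
\[
A_0=\min_\Theta A'',\qquad \Delta=\uw\delta d/r .
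\]
Since $d\ge\lambda_0\log n$, there is a constant $L$ with $\log(3nK\sqrt m)+d\le Ld$. The expected number $\mu_\bi$ of tasks of team $\bi$ satisfies $\uw dn^{1-r}\le\mu_\bi\le Cdn^{1-r}$, and each agent expects at most $r\bar wd$ tasks.

A \textit{slot} is a position together with a list of $r-1$ agents for the other positions, repetitions allowed. Exactly $\omega(x)n^{r-1}$ slots have context $x$. At most $Cn^{r-2}$ slots contain a repetition or a given agent.

\subsection{Proof of Proposition~\ref{prop:E}}

The first claim follows from \eqref{eq:sep} and the slot counts. Let $\mathcal D_s$ be the sum maximized in $\mathcal C_i(b)$, and let $X=X_i(b)$. Then $\E e^{sX}=(1-\mathcal D_s/m)^m\le e^{-\mathcal D_s}$. Since $\xi_i\le\min\{1,U_i\}\le\sum_{b\ne Z_i}e^{s_bX_i(b)}$ for any $s_b\in[0,1]$, the upper bound follows.

As $\mathcal D_0=\mathcal D_1=0<\mathcal D_{1/2}$, the maximizer $s$ is interior. Under the law tilted by $e^{sX}$, the variable $X$ is therefore a sum of $m$ independent centered terms, each with variance at most $C/n$. Write $\tilde\E$ for expectation under that law. Since $\xi_i\ge\frac12e^{sX-|X|}$, Jensen's inequality gives
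\[
\E\xi_i\ge\tfrac12(1-\mathcal C_i(b)/m)^m e^{-\tilde\E|X|}\ge\tfrac12\exp\big(-\mathcal C_i(b)-Cd/n-C\sqrt d\big).
\]
Maximize over $b$ and sum over $i$. \qed

\subsection{Auxiliary lemmas}

In the \textit{Poisson model}, team $\bi$ receives a Poisson$(\mu_\bi)$ number of tasks, independently across teams. Conditioning on a total of $m$, which has probability at least $1/(3\sqrt m)$, recovers the actual model. Call an event \textit{rare} if its Poisson probability is $O(e^{-Ld})$. Its actual probability is then $O(e^{-d})$. All lemmas are proved in the Poisson model, but the number $\cE$ always refers to the actual model.

We use the inequality of \citet{Fin92}: if $G_1,G_2,\dots$ are finitely many nonnegative functions of independent variables, and each variable enters at most $k$ of them, then
\begin{equation}\label{eq:finner}
\E\prod_lG_l\le\prod_l(\E G_l^k)^{1/k}.
\end{equation}

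The \textit{load} of task $j$ is $W_j=1+|Y_j|+\max_\Theta|A'|$. It bounds the absolute derivative of $\log p_\vartheta(Y_j)$ on $\Theta$. The function $\sM(t)=\sup_{\vartheta\in\Theta}\E_\vartheta e^{tW}$ is finite and tends to one as $t\downarrow0$. If $T$ is the total load of the tasks of a fixed set of teams, and $\mu$ is their expected number, then
\begin{equation}\label{eq:mgf}
\E e^{tT}\le\exp\{\mu(\sM(t)-1)\},\qquad t\ge0 .
\end{equation}

\begin{lemma}\label{lem:load}
For every $\alpha>0$ there are $\eta>0$ and $k\ge2$ such that, outside a rare event:
\begin{itemize}
\item[(a)] the tasks of each agent have total load at most $Cd$;
\item[(b)] for every set $S$ of at most $\eta n$ agents, the tasks with two or more members in $S$ have total load at most $\alpha d|S|$;
\item[(c)] when tasks are assigned independently and uniformly to $k$ pieces, each agent has load at most $\alpha d$ in each piece.
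\end{itemize}
\end{lemma}

\begin{proof}
For (a), use \eqref{eq:mgf} with $t=1$ and a union bound. For the other parts take $t=(2L+1)/\alpha$. The expected numbers of tasks are at most $C\eta d|S|$ and $Cd/k$. For small $\eta$ and large $k$, the failure probabilities are at most $e^{-2Ld|S|}$ and $e^{-2Ld}$. Sum over nonempty $S$, and over agents and pieces.
\end{proof}

For a labeling $z$, let $S_b=\{i:z_i=b\}$ be its \textit{blocks}. Let $\cL^z_\kappa$ be the log-likelihood of the outcomes that $z$ places in cell $\kappa$, with maximizer $\hat\theta^z_\kappa\in\Theta$. Let $T_\kappa(z)$ be the load of the tasks that lie in $\kappa$ under exactly one of $z$ and $Z$. Then
\begin{equation}\label{eq:deriv}
|(\cL^z_\kappa-\cL^Z_\kappa)'|\le T_\kappa(z)\quad\text{on }\Theta .
\end{equation}
Define
\[
R_\kappa(z)=T_\kappa(z)\max\{|\hat\theta^z_\kappa-\theta_\kappa|,\,|\hat\theta^f_\kappa-\theta_\kappa|\}.
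\]
Given $\zeta\le1/(2\beta)$, call type $b$ \textit{good} for $z$ if $|S_b\triangle V_b|\le\zeta n/K$. Call a cell good if all its types are good.

\begin{lemma}\label{lem:refit}
For every $\alpha>0$ there is $\zeta>0$ such that, outside a rare event, $\sum_{\kappa\ \mathrm{good}}R_\kappa(z)\le\alpha d\,|z-Z|$ for all $z$.
\end{lemma}

\begin{proof}
Fix $z\ne Z$, and let $\mu_\kappa$ be the expected number of tasks counted in $T_\kappa=T_\kappa(z)$. Each such task involves a mislabeled agent and is counted in two cells, so $\sum_\kappa\mu_\kappa\le2r\bar wd|z-Z|$. Put $t=(2r\bar w+2L)/\alpha$.

Fix a good cell, for which $\mu_\kappa\le C\zeta N$. The tasks that lie in $\kappa$ under both labelings are independent of $T_\kappa$ and have outcome density $p_{\theta_\kappa}$. Their number $N_0$ is Poisson with mean in $[2cN,CN]$. Let $Q_0$ be the sum of $Y_j-A'(\theta_\kappa)$ over them. For $\nu>0$, Chernoff bounds show that
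\begin{equation}\label{eq:typ}
\mathcal T=\{N_0\ge cN,\ |Q_0|\le\nu N\}\quad\text{satisfies}\quad\Pr(\mathcal T^c)\le3e^{-c_\nu N},
\end{equation}
where $c_\nu>0$ does not depend on $\zeta$.

Both $\cL^z_\kappa$ and $\cL^Z_\kappa$ have second derivative at most $-A_0N_0$, and absolute derivative at most $|Q_0|+T_\kappa$ at $\theta_\kappa$. Their maximizers are thus within $(|Q_0|+T_\kappa)/(A_0N_0)$ of $\theta_\kappa$. Hence $R_\kappa\le C\nu T_\kappa$ on $\mathcal T\cap\{T_\kappa\le\nu N\}$, while $R_\kappa\le DT_\kappa$ always. Using independence and $e^{uT}-1\le e^{-T}(e^{(u+1)T}-1)$, we obtain
\[
\E e^{2tR_\kappa}\le\E e^{2tC\nu T_\kappa}+\big(3e^{-c_\nu N}+e^{-\nu N}\big)\,\E\big(e^{(2tD+1)T_\kappa}-1\big).
\]
Choose $\nu$ with $\sM(2tC\nu)\le2$, so that the first term is at most $e^{\mu_\kappa}$. With $M'=\sM(2tD+1)$, the last expectation is at most $\mu_\kappa M'e^{C\zeta NM'}$. Choose $\zeta$ with $C\zeta M'<\min\{c_\nu,\nu\}$. As $N\to\infty$, we get $\E e^{2tR_\kappa}\le e^{\mu_\kappa}+\mu_\kappa\le e^{2\mu_\kappa}$.

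The tasks of one team enter at most two of the $R_\kappa$. By \eqref{eq:finner},
\[
\E\exp\Big(t\sum_{\kappa\ \mathrm{good}}R_\kappa\Big)\le\exp(2r\bar wd|z-Z|).
\]
The claim thus fails for $z$ with probability at most $e^{-2Ld|z-Z|}$. At most $(nK)^l\le e^{Ldl}$ labelings have $|z-Z|=l$, so a union bound finishes the proof.
\end{proof}

For a set $S$ with $s_a=|S\cap V_a|$, define its \textit{impurity} and its entropy by
\[
\iota(S)=|S|-\max_as_a,\qquad \sH(S)=\sum_as_a\log(|S|/s_a).
\]
For a labeling, $\iota(z)$ and $\sH(z)$ are the sums of these quantities over its blocks.

\begin{lemma}\label{lem:imp}
\begin{itemize}
\item[(a)] $\ell(z)\le(1+\beta^2)\iota(z)$.
\item[(b)] $\sH(S)\le\iota(S)\log K+|S|$.
\item[(c)] For every map $v$ from slots $\varsigma$ to $\Theta$, with $x_\varsigma$ the context of $\varsigma$,
\[
n^{1-r}\sum_{i\in S}\sum_\varsigma h_{1/2}\big(\theta(Z_i,x_\varsigma),v(\varsigma)\big)\ge\delta\,\iota(S)/2 .
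\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Map each of the $K$ blocks to a class most represented in it. This mislabels $\iota(z)$ agents. If $k$ classes are missed, then $kn/(\beta K)\le\iota(z)$. Redirecting $k$ blocks makes the map a bijection and adds at most $k\beta n/K$ errors.

(b) This is Fano's inequality for the distribution $(s_a/|S|)_a$.

(c) Since $h_{1/2}$ is half the squared $L^2$ distance between root densities, the left side has the form $\sum_{i\in S}\|u_{Z_i}-u\|^2$ in a Hilbert space, with $\|u_a-u_b\|^2\ge\delta$ for $a\ne b$. It is at least $(2|S|)^{-1}\sum_{i,i'\in S}\|u_{Z_i}-u_{Z_{i'}}\|^2$. Each $i$ differs in type from at least $\iota(S)$ members of $S$.
\end{proof}

A \textit{record} is a finite list of pairs $(x,y)$ of contexts and outcomes. The \textit{oracle rule} maps a record to the smallest $b$ that maximizes $\sum\log p_{\theta(b,x)}(y)$. An agent $i$ whose record is divided into pieces \textit{passes} if the rule returns $Z_i$ whichever single piece is deleted, and \textit{fails} otherwise.

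\begin{lemma}\label{lem:pass}
Let $S_1,S_2,\dots$ be disjoint sets with $s$ agents in total. Under some law, let their records be independent, each made of $k\ge2$ i.i.d.\ pieces. Suppose that, for $i\in S_b$, the rule applied to $k-1$ pieces returns $Z_i$ with probability at most $2\varpi_b(Z_i)$, where $\varpi_b$ is a distribution on $[K]$. Then the probability that at most $k_0$ agents fail is at most
\[
18^sK^{2k_0}\exp\Big(-\frac k{k-1}\sum_b\sH(S_b)\Big).
\]
\end{lemma}

\begin{proof}
Put $\gamma=k/(k-1)\le2$, and $y_i=2\varpi_b(Z_i)+1/K$ for $i\in S_b$. By \eqref{eq:finner}, agent $i$ passes with probability at most $y_i^\gamma$. For failing agents use $1\le(Ky_i)^\gamma$. Summing over the possible sets of failing agents gives the bound $2^s(K^{k_0}\prod_iy_i)^\gamma$. Finally, $(2\varpi_b+1/K)/3$ is a distribution, so $\prod_{i\in S_b}y_i\le3^{|S_b|}e^{-\sH(S_b)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

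Call $n$ \textit{critical} if Assumption~\ref{as:exp}(b) fails, that is, if $\log K>\Delta/3$. In that case Assumption~\ref{as:exp}(a) holds and $d=O(\log n)$. Write
\[
\Lambda(z,\vartheta)=\prod_j\frac{p_{\vartheta_{z(\bi(j))}}(Y_j)}{p_{\theta_{Z(\bi(j))}}(Y_j)},\qquad
\rho(z)=\frac{\prod_b|S_b|^{|S_b|}}{\prod_an_a^{n_a}} .
\]
The factor $\rho(z)$ is the ratio of the maximized type probabilities of $z$ and $Z$. We first treat labelings far from $Z$, then single blocks of arbitrary composition, and finally all labelings near $Z$.

\begin{lemma}\label{lem:far}
For every $\eta>0$ there is $c_\eta>0$ such that, outside a rare event,
$\sum_{\ell(z)>\eta n}F(z)\le e^{-c_\eta m}F(Z)$.
\end{lemma}

\begin{proof}
Fix a small $\alpha>0$.

\textit{Step 1: most agents pass.} If $n$ is not critical, let $\cG$ be the sure event. Otherwise, assign each task independently and uniformly to one of its $r$ members and to one of $r+1$ pieces. An agent's record lists the true contexts and the outcomes of the tasks assigned to that agent. By Poisson splitting, records are independent and have i.i.d.\ pieces. Let $\cG$ be the event that at most $\alpha n$ agents fail.

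Let $\varepsilon_i(b)$ be the probability that the rule returns $b$ from $r$ pieces of $i$'s record. These pieces contain each task of $i$ with probability $1/(r+1)$. So the full list of $i$'s tasks is distributed as the union of $r+1$ independent copies of them. If the rule returns the same $b\ne Z_i$ on every copy, then $X_i(b)\ge0$. Hence
\[
\sum_i\sum_{b\ne Z_i}\varepsilon_i(b)^{r+1}\le\sum_i\Pr(U_i\ge1)\le4\cE+e^{-d}.
\]
For the last inequality, note that $U_i\ge1$ implies $\xi_i\ge1/2$. Also, the Poisson and binomial laws of the number of $i$'s tasks have ratio $1+o(1)$ uniformly on $[0,\log^2n]$, and the Poisson tail beyond that range is smaller than any power of $n$. H\"older's inequality, $K^r/n=d/N$ and Assumption~\ref{as:exp}(a) now give
\[
\sum_i\sum_{b\ne Z_i}\varepsilon_i(b)\le n\Big(\frac{K^r}{n}\big(4\cE+e^{-d}\big)\Big)^{1/(r+1)}=o(n).
\]
Failures are independent and their expected number is $o(n)$. So $\Pr(\cG^c)\le e^{-\alpha n/2}$, and $\cG^c$ is rare.

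\textit{Step 2: grouping labelings.} Take a grid of mesh $\alpha$ in $\Theta$. There are $e^{O(K^r)}=e^{o(m)}$ arrays with entries in the grid. On the event of Lemma~\ref{lem:load}(a),
\begin{equation}\label{eq:grid}
F(z)/F(Z)\le e^{C\alpha m}\sum_{\vartheta\text{ in the grid}}\rho(z)\Lambda(z,\vartheta).
\end{equation}
Group labelings by their table $(|S_b\cap V_a|)_{a,b}$. There are at most $2^{n+K^2}=e^{o(m)}$ tables, and a table determines $\ell,\iota,\sH$ and $\rho$. The entropy bound on multinomial coefficients shows that a table has at most $e^{\sH}/\rho$ labelings. Moreover $\rho\ge\beta^{-n}$. Fix a table and a grid array $\vartheta$, and let $\Sigma$ be the sum of $\rho\Lambda(z,\vartheta)$ over the labelings with that table.

\textit{Step 3: tables with $\sH\le\Delta\iota/3+n$.} Apply Lemma~\ref{lem:imp}(c) to each block $S_b$, with $v(\varsigma)$ the entry of $\vartheta$ given by $b$ and the $z$-labels of the slot. The sum over blocks counts each tuple in $[n]^r$ exactly $r$ times, and at most $Cn^{r-1}$ tuples have a repetition. Therefore
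\[
\E\Lambda(z,\vartheta)^{1/2}=\exp\Big(-\sum_\bi\mu_\bi h_{1/2}(\theta_{Z(\bi)},\vartheta_{z(\bi)})\Big)\le e^{-\Delta\iota/2+Cd}.
\]
Subadditivity of the square root gives $\E\Sigma^{1/2}\le e^{\sH}\rho^{-1/2}e^{-\Delta\iota/2+Cd}\le e^{-\Delta\iota/6+o(m)}$.

\textit{Step 4: the other tables.} By Lemma~\ref{lem:imp}(b), they exist only for critical $n$, so the policy is uniform. Tilting by $\Lambda(z,\vartheta)$ gives the Poisson model whose outcomes follow $z$ and $\vartheta$. Under this law the records, still written with the true contexts, are independent and have i.i.d.\ pieces.

The record of $i$ uses the repetition-free slots that do not contain $i$. Add independent fictitious tasks, at the same rate and with outcomes following $z$ and $\vartheta$, for the repetition-free slots that do contain $i$. The law of the enlarged record depends on $i$ only through $z_i$. No task is added with probability $1-O(d/n)\ge1/2$. So Lemma~\ref{lem:pass} applies with $k=r+1$, taking $\varpi_b$ to be the law of the rule's output on $r$ enlarged pieces. It yields
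\[
\E[\Sigma\one_\cG]\le e^{\sH}\,18^nK^{2\alpha n}e^{-(1+1/r)\sH}\le\exp\big(-\Delta\iota/(3r)+2L\alpha m+o(m)\big).
\]

\textit{Step 5: summing.} By Steps 3 and 4 and Jensen's inequality, every table satisfies
\[
\E[\Sigma^{1/2}\one_\cG]\le\exp\big(-\Delta\iota/(6r)+L\alpha m+o(m)\big).
\]
If $\ell>\eta n$, Lemma~\ref{lem:imp}(a) gives $\Delta\iota/(6r)\ge2c_\eta m$, with $c_\eta>0$ independent of $\alpha$. For small $\alpha$, Markov's inequality shows that the sum of $\Sigma^{1/2}$ over these tables and all grid arrays is at most $e^{-c_\eta m}$ outside a rare event. The sum of $\Sigma$ is then at most $e^{-2c_\eta m}$. Conclude by \eqref{eq:grid}, taking $C\alpha\le c_\eta$.
\end{proof}

A \textit{profile} $v$ is a map from contexts to $\Theta$. For a set $S$, let $X(S,v)$ be the sum of
\[
\log\{p_{v(x_{ij})}(Y_j)/p_{\theta(Z_i,x_{ij})}(Y_j)\}
\]
over the tasks $j$ that have exactly one member $i$ in $S$. Put
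\[
\Phi(S)=(|S|K/n)^{|S|}\max_ve^{X(S,v)},\qquad\Phi(\emptyset)=1.
\]

\begin{lemma}\label{lem:block}
There is $c_2>0$ with the following property. For every $\alpha>0$ there is $\eta>0$ such that, outside a rare event, $\Xi\le e^{\epsilon d/4}\cE$ implies
\[
\sum_{|S|\le\eta n}\Phi(S)\,e^{c_2d\,\iota(S)}\le e^{\alpha dn/K}.
\]
\end{lemma}

\begin{proof}
Take $k$ from Lemma~\ref{lem:load}(c) at level $\epsilon/(9D)$, and define $c_2$ by $c_2d=\Delta/(6k)$. Fix a small $\nu>0$, and take $\eta\le\nu$ from Lemma~\ref{lem:load}(b) at level $\nu$. Let $\cG$ be the event that these two statements and Lemma~\ref{lem:load}(a) hold and that $\Xi\le e^{\epsilon d/4}\cE$.

On $\cG$, rounding $v$ to a grid of mesh $\nu$ changes $X(S,v)$ by at most $C\nu d|S|$. There are $e^{O(K^{r-1})}=e^{o(dn/K)}$ grid profiles, because $K^{r-1}=dn/(KN)$. Group sets by their composition $(s_a)_a$, which determines $s=|S|$, $\iota$ and $\sH$. Put $\rho=(sK/n)^s$, which is at least $e^{-n/K}$. The number of sets with a given composition is
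\[
\prod_a\binom{n_a}{s_a}\le(e\beta)^se^{\sH}/\rho .
\]
For one composition and one grid profile, let $\Sigma=\sum_S\rho\,e^{X(S,v)}$. We claim that
\begin{equation}\label{eq:blockmom}
\E[\Sigma^{1/2}\one_\cG]\le\exp\{-c_2d\,\iota+C\nu d(s+n/K)\}.
\end{equation}

Suppose first that $\sH\le\Delta\iota/3+s$. For nonempty $S$, at most $Csn^{r-2}$ slots meet $S$ or contain a repetition. Lemma~\ref{lem:imp}(c) therefore gives $\E e^{X(S,v)/2}\le\exp(-\Delta\iota/2+C\eta ds)$. Subadditivity of the square root and $d\to\infty$ give \eqref{eq:blockmom}.

Otherwise $n$ is critical. For $i\in S$, form a record from the tasks in which $i$ is the only member of $S$, divided into the $k$ pieces. On $\cG$, the number of agents with $U_i>e^{-\epsilon d/4}$ is at most
\[
2e^{\epsilon d/4}\Xi\le2e^{-\epsilon d/2}N=o(n/K).
\]
Also on $\cG$, at most $C\nu s$ members of $S$ have load above $\epsilon d/(9D)$ in tasks shared with other members. Every remaining $i\in S$ passes. Indeed, $X_i(b)\le-\epsilon d/4$ for all $b\ne Z_i$, and deleting the shared tasks and one piece changes $X_i(b)$ by at most $2\epsilon d/9$.

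Thus at most $C\nu(s+n/K)$ members fail on $\cG$. Under the law tilted by $e^{X(S,v)}$ their records are i.i.d., since the policy is uniform. Lemma~\ref{lem:pass} gives
\[
\E[\Sigma\one_\cG]\le\exp\{-\sH/k+C\nu d(s+n/K)\}.
\]
As $\sH\ge\Delta\iota/3$, Jensen's inequality gives \eqref{eq:blockmom} again.

Let $\Sigma_*$ be the sum in the statement. By \eqref{eq:blockmom},
\[
\E[\Sigma_*^{1/2}\one_\cG]\le e^{o(dn/K)}\sum_{(s_a)}\exp\{-c_2d\,\iota/2+C\nu d(s+n/K)\}.
\]
Since $s\le\iota+\beta n/K$, for small $\nu$ each summand is at most $\exp(-s+C\nu dn/K)$. Furthermore $\sum_{(s_a)}e^{-s}\le2^K=e^{o(dn/K)}$. For $\nu$ small enough, Markov's inequality bounds $\Pr(\cG,\ \Sigma_*>e^{\alpha dn/K})$ by $e^{-\alpha dn/(4K)}$. This event is rare because $n/K\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Choose the constants in the following order. Put
\[
c_3=\min\{c_2,\epsilon/4,\alpha/3,1\},\qquad\alpha'=\frac{c_3}{5(1+\beta^2)} .
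\]
Take $\zeta$ from Lemma~\ref{lem:refit} at level $\alpha'$, and put $\beta'=1+2\beta/\zeta$. Take $\eta$ so small that Lemma~\ref{lem:load}(b) at level $\alpha'/((r+1)D\beta')$ and Lemma~\ref{lem:block} at level $\alpha'\zeta/4$ cover all sets of at most $\beta'\eta n$ agents. We work outside the rare events of these lemmas and of Lemma~\ref{lem:far}, and on $\{\Xi\le e^{c_3d}\cE\}$. By Markov's inequality, this has actual probability $1-O(e^{-c_3d})$.

Represent each partition by a labeling $z$ with $|z-Z|=\ell(z)$, and suppose $\ell=\ell(z)\le\eta n$. Let $B$ be the set of types that are not good. Since $\sum_b|S_b\triangle V_b|=2\ell$,
\begin{equation}\label{eq:bad}
|B|\,\zeta n/K\le2\ell .
\end{equation}
Let $M=\{i:z_i\ne Z_i,\ z_i\notin B\}$, and let $S^*$ be the disjoint union of $M$ and the blocks $S_b$, $b\in B$. Agents outside $S^*$ are correctly labeled and have good types. Also $|S^*|\le\ell+|B|\beta n/K\le\beta'\ell$.

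\textit{Outcomes.} Set $\vartheta_\kappa=\theta_\kappa$ on good cells and $\vartheta_\kappa=\hat\theta^z_\kappa$ on the others. On a good cell, \eqref{eq:deriv} gives
\[
\max\cL^z_\kappa-\max\cL^Z_\kappa\le(\cL^z_\kappa-\cL^Z_\kappa)(\hat\theta^z_\kappa)\le(\cL^z_\kappa-\cL^Z_\kappa)(\theta_\kappa)+R_\kappa(z).
\]
On any other cell the left side is at most $\cL^z_\kappa(\vartheta_\kappa)-\cL^Z_\kappa(\theta_\kappa)$. By Lemma~\ref{lem:refit},
\[
F(z)/F(Z)\le e^{\alpha'd\ell}\rho(z)\Lambda(z,\vartheta).
\]
Compare $\log\Lambda(z,\vartheta)$ with $\sum_{i\in M}X_i(z_i)+\sum_{b\in B}X(S_b,\vartheta(b,\cdot))$. A task with at most one member in $S^*$ contributes equally to both. Any other task contributes at most $(r+1)DW_j$ to the difference. By Lemma~\ref{lem:load}(b), the difference is at most $\alpha'd\ell$.

\textit{Type probabilities.} With $\chi(s)=s\log(sK/n)$, we have $\log\rho(z)=\sum_b\{\chi(|S_b|)-\chi(n_b)\}$. The derivative of $\chi$ is bounded for $s\asymp n/K$, so good types contribute at most $C\ell$. Also $-\chi(n_b)\le n/K$. By \eqref{eq:bad} and $d\to\infty$,
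\[
\log\rho(z)\le\sum_{b\in B}\chi(|S_b|)+\alpha'd\ell .
\]

\textit{Summation.} The last two paragraphs give
\[
F(z)/F(Z)\le e^{3\alpha'd\ell}\prod_{i\in M}e^{X_i(z_i)}\prod_{b\in B}\Phi(S_b).
\]
Lemma~\ref{lem:imp}(a) gives $5\alpha'\ell\le c_3\iota(z)\le c_3\{|M|+\sum_{b\in B}\iota(S_b)\}$. Together with \eqref{eq:bad}, this implies
\[
\frac{F(z)}{F(Z)}e^{\alpha'd\ell}\le\prod_{i\in M}e^{X_i(z_i)+c_3d}\prod_{b\in B}\Phi(S_b)\,e^{c_2d\,\iota(S_b)-\alpha'\zeta dn/(2K)} .
\]
The labeling is determined by $M$, $(z_i)_{i\in M}$, $B$ and $(S_b)_{b\in B}$. Summing freely over these and using Lemma~\ref{lem:block},
\[
\sum_{\ell(P)\le\eta n}\frac{F(P)}{F(Z)}e^{\alpha'd\ell(P)}\le\prod_i\big(1+e^{c_3d}U_i\big)\cdot\big(1+e^{-\alpha'\zeta dn/(4K)}\big)^K .
\]
By Lemma~\ref{lem:load}(a), $U_i\le e^{Cd}$. Considering $U_i\le1$ and $U_i>1$ separately gives $\log(1+e^{c_3d}U_i)\le Cde^{c_3d}\xi_i$. So the logarithm of the first factor is at most $Cde^{2c_3d}\cE\le e^{\alpha d}\cE$. That of the second is at most $e^{-d}/2$, as $n/K\to\infty$.

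Take $c_1=\min\{\alpha',c_\eta/2\}$. Since $d\ell\le m$, Lemma~\ref{lem:far} shows that partitions with $\ell>\eta n$ add at most $e^{-c_\eta m/2}\le e^{-d}/2$ to the normalized sum. This proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mle}}

For Theorems~\ref{thm:mle} and~\ref{thm:ve}, apply Proposition~\ref{prop:key} with $\alpha/2$ and put $G_0=e^{\alpha d/2}\cE+e^{-d}$. We work on its event and outside all rare events. Any fixed power of $d$ times $G_0$ is eventually at most $G$. The next lemma serves both theorems.

\begin{lemma}\label{lem:M}
Outside a rare event the following holds. Let $Q$ be a distribution on labelings with marginals $\hat q_i$ and $y=\E_Q|z-Z|\le dG_0$. If $(\hat\pi,\hat\theta)$ maximizes $\E_Q\log f_\phi(z)$, then \eqref{eq:acc} holds.
\end{lemma}

\begin{proof}
The first sum in \eqref{eq:acc} equals $y$. The second is at most $2y$, since $n\hat\pi(a)=\E_Q|S_a|$. Let $t_\kappa=\E_QT_\kappa(z)$, so that $\sum_\kappa t_\kappa\le Cdy$ by Lemma~\ref{lem:load}(a). The points $\hat\theta_\kappa$ and $\hat\theta^f_\kappa$ maximize $\E_Q\cL^z_\kappa$ and $\cL^Z_\kappa$ over $\Theta$. Their first-order conditions, the strong concavity of $\cL^Z_\kappa$ and \eqref{eq:deriv} give
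\[
A_0m_\kappa(\hat\theta_\kappa-\hat\theta^f_\kappa)^2\le t_\kappa|\hat\theta_\kappa-\hat\theta^f_\kappa| .
\]
Hence $m_\kappa(\hat\theta_\kappa-\hat\theta^f_\kappa)^2\le C\min\{t_\kappa,\ t_\kappa^2/\max(m_\kappa,1)\}$.

Outside a rare event, $\max(m_\kappa,1)\ge N/d^2$ for all $\kappa$. This is trivial if $N\le d^2$, and otherwise follows from $\Pr(m_\kappa<cN)\le e^{-cN}$ and a union bound. The third sum is thus at most $C\min\{dy,d^4y^2/N\}\le\min\{G,G^2/N\}$.
\end{proof}

\begin{proof}[Proof of Part (i)]
Fix $\phi=(\pi,\vartheta)$. For a permutation $\tau$, put
\[
\log u_\tau=\sum_\kappa\big\{\cL^Z_\kappa(\vartheta_{\tau\kappa})-\cL^Z_\kappa(\hat\theta^f_\kappa)\big\}\le-\frac{A_0}2\sum_\kappa m_\kappa(\vartheta_{\tau\kappa}-\hat\theta^f_\kappa)^2 .
\]
Let $\tau_0$ maximize $u_\tau$, and suppose that $\sigma=\tau_0^{-1}\tau$ moves $k\ge1$ types. Since $\vartheta_{\tau\kappa}=\vartheta_{\tau_0\sigma\kappa}$,
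\begin{equation}\label{eq:u}
2\log u_\tau\le\log u_\tau+\log u_{\tau_0}\le-\frac{A_0}4\sum_\kappa\min(m_\kappa,m_{\sigma\kappa})(\hat\theta^f_\kappa-\hat\theta^f_{\sigma\kappa})^2 .
\end{equation}

Call a cell \textit{atypical} if $m_\kappa<cN$ or $|\hat\theta^f_\kappa-\theta_\kappa|>\nu$. In the Poisson model these events are independent. As in \eqref{eq:typ}, each has probability at most $3e^{-c_\nu N}$. A \textit{slice} consists of the $K^{r-1}$ cells with a given type in a given position. The probability that some slice has more than $\nu K^{r-1}$ atypical cells is at most
\[
rK\,2^{K^{r-1}}(3e^{-c_\nu N})^{\nu K^{r-1}} .
\]
This event does not involve $\phi$, and it is rare because $N\to\infty$ and $NK^{r-1}=dn/K$.

The cells moved by $\sigma$ lie in $rk$ slices. For all but $2r\nu kK^{r-1}$ of them, both $\kappa$ and $\sigma\kappa$ are typical, and then $(\hat\theta^f_\kappa-\hat\theta^f_{\sigma\kappa})^2\ge(\theta_\kappa-\theta_{\sigma\kappa})^2-4D\nu$. For small $\nu$, \eqref{eq:asym} and \eqref{eq:u} give
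\begin{equation}\label{eq:usmall}
u_\tau\le e^{-ckdn/K}.
\end{equation}

Let $z^P$ be the representative of the partition $P$, so that every labeling has the form $\tau z^P$. Moving one agent changes $\log\rho$ by at most $1+\log n$, and the outcome log-likelihood by at most $Cd$. With $\ell=\ell(P)$, there is therefore a constant $C_1$ such that
\[
f_\phi(\tau z^P)e^{c_1d\ell/2}\le\min\big\{u_\tau e^{C_1d\ell}F(Z),\ F(P)e^{c_1d\ell/2}\big\}.
\]
If $u_\tau^{1/2}\le e^{-(C_1+2L)d\ell}$, the first bound is at most $u_\tau^{1/2}e^{-2Ld\ell}F(Z)$. Otherwise the second is at most $u_\tau^\gamma F(P)e^{c_1d\ell}$, where $\gamma=c_1/(4C_1+8L)\le1/2$. By Proposition~\ref{prop:key},
\begin{equation}\label{eq:tau}
\sum_Pf_\phi(\tau z^P)e^{c_1d\ell(P)/2}\le3e^{G_0}u_\tau^\gamma F(Z).
\end{equation}

We have $|\tau z^P-\tau_0Z|\le\ell(P)+k\beta n/K$, and at most $K^k$ permutations move $k$ types. Take $c_4\le c_1/2$ with $0<\beta c_4\le c\gamma/2$, where $c$ is the constant in \eqref{eq:usmall}. By \eqref{eq:usmall} and \eqref{eq:tau}, the terms with $\tau\ne\tau_0$ contribute at most $e^{G_0-d}F(Z)$ to the sum below. Proposition~\ref{prop:key} bounds the terms with $\tau=\tau_0$ by $f^*_\phi+(e^{G_0}-1)F(Z)$. Hence
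\begin{equation}\label{eq:marg}
\sum_zf_\phi(z)\,e^{c_4d|z-\tau_0Z|}\le f^*_\phi+(e^{2G_0}-1)F(Z).
\end{equation}
The left side is at least $g_\phi$, which proves (i).
\end{proof}

\begin{proof}[Proof of Part (ii)]
Let $\hat\phi$ maximize $g$, and relabel it so that $\tau_0$ is the identity. Let $Q=f_{\hat\phi}/g_{\hat\phi}$ be the posterior. Since $g_{\hat\phi}\ge F(Z)\ge f^*_{\hat\phi}$, \eqref{eq:marg} and Jensen's inequality give $c_4d\,\E_Q|z-Z|\le2G_0$. Moreover,
\[
\E_Q\log f_\phi(z)+H(Q)\le\log g_\phi\le\log g_{\hat\phi},
\]
with equality at $\phi=\hat\phi$. So Lemma~\ref{lem:M} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ve}}

\begin{proof}[Proof of Part (i)]
Let $z$ be drawn from a product distribution $q$, let $P$ be its partition, and put $\bar\ell=\E_q\ell(P)$. We use the Gibbs inequality $\E\,a(P)+H(P)\le\log\sum_Pe^{a(P)}$, valid for any function $a$. With $a=-Ld\ell$ it gives
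\begin{equation}\label{eq:HP}
H(P)\le Ld\bar\ell+n\log(1+Ke^{-Ld})\le Ld\bar\ell+e^{-d}.
\end{equation}

To bound $H(z\mid P)$, pick one agent $i_a$ from each class $V_a$. Given $P$ and $(z_{i_a})_a$, the label of every block containing a picked agent is known. The block labeled $a$ by the representative $z^P$ contains $i_a$ unless $z^P_{i_a}\ne a$. Therefore
\[
H(z\mid P)\le\sum_aH(q_{i_a})+\log K\cdot\E_q\#\{a:z^P_{i_a}\ne a\}.
\]
Average over uniform choices of the $i_a$. Since $q$ is a product, $\sum_iH(q_i)=H(q)=H(P)+H(z\mid P)$. With $n_{\min}=\min_an_a$, we obtain
\[
n_{\min}H(z\mid P)\le H(P)+H(z\mid P)+\bar\ell\log K .
\]
By \eqref{eq:HP} and $n_{\min}\to\infty$,
\begin{equation}\label{eq:HzP}
H(z\mid P)\le\frac{2Ld\bar\ell+e^{-d}}{n_{\min}-1}\le\frac{c_1}2d\bar\ell+e^{-d}.
\end{equation}

Now $f_\phi(z)\le f^*_\phi$ if $P$ is the true partition, and $f_\phi(z)\le F(P)$ in any case. Apply the Gibbs inequality to the logarithm of these bounds plus $c_1d\ell(P)$. Proposition~\ref{prop:key} and \eqref{eq:HzP} give, for all $\phi$ and $q$,
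\begin{equation}\label{eq:J}
J_\phi(q)\le\log\big\{f^*_\phi+(e^{G_0}-1)F(Z)\big\}-\frac{c_1}2d\bar\ell+e^{-d}.
\end{equation}
Since $f^*_\phi\le F(Z)$ and $e^{-d}\le G_0$, it follows that $\exp(\bar J_\phi)\le f^*_\phi+(e^{2G_0}-1)F(Z)$.
\end{proof}

\begin{proof}[Proof of Part (ii)]
At a maximizer, $J\ge\log F(Z)$. So \eqref{eq:J} gives $d\bar\ell\le4G_0/c_1$, and \eqref{eq:HP} and \eqref{eq:HzP} give $H(\hat q)\le CG_0/c_1$. Let $z^0$ be a mode of $\hat q$. Then
\[
\E_{\hat q}|z-z^0|=\sum_i\big(1-\max_a\hat q_i(a)\big)\le H(\hat q),
\]
so $\ell(z^0)\le\bar\ell+H(\hat q)$. Relabel the estimate so that $|z^0-Z|=\ell(z^0)$. Then
\[
\E_{\hat q}|z-Z|\le\bar\ell+2H(\hat q)\le dG_0,
\]
and Lemma~\ref{lem:M} applies with $Q=\hat q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

We work in the actual model. Let $\Xi^{(j)}$ be the value of $\Xi$ after the team and outcome of task $j$ are resampled. The Efron--Stein inequality \citep[Theorem~3.1]{BLM13} states that $\operatorname{Var}\Xi\le\sum_j\E(\Xi-\Xi^{(j)})_+^2$. The positive part is at most the sum of $\xi_i$ over the members of the old and new teams, which is itself at most $2r$. Let $d_i$ be the number of tasks of agent $i$. Then
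\[
\operatorname{Var}\Xi\le2r\sum_i\E[\xi_i(d_i+\E d_i)]\le Cd\,\cE+1,
\]
where a Chernoff bound handles the events $d_i>Cd$. As $\cE\ge e^{\epsilon d}$, we have $\Xi\ge\cE/2$ with probability tending to one.

By Lemma~\ref{lem:load}(a), the agents can be colored with $Cd$ colors so that teammates never share a color. Some color class $I$ then has $\sum_{i\in I}\xi_i\ge\cE/(Cd)$. Let $\hat X_i(b)$ be $X_i(b)$ with $\hat\theta^f$ in place of $\theta$. For a labeling that differs from $Z$ at one agent, every type is good. So \eqref{eq:deriv} and Lemma~\ref{lem:refit} give $\hat X_i(b)\ge X_i(b)-\alpha d/2$ for all $i$ and $b$, outside a rare event.

Evaluate $J$ at the complete-data MLE, with $q_i(b)\propto n_be^{\hat X_i(b)}$ for $i\in I$ and with $q_i$ the point mass at $Z_i$ otherwise. No task has two members in $I$, so
\[
J-\log F(Z)=\sum_{i\in I}\log\Big(1+\sum_{b\ne Z_i}\frac{n_b}{n_{Z_i}}e^{\hat X_i(b)}\Big)\ge\beta^{-2}e^{-\alpha d/2}\sum_{i\in I}\xi_i\ge e^{-\alpha d}\cE .
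\]
Here we used $\log(1+tU)\ge tU/(1+U)$ for $t\in[0,1]$. The other inequality in the theorem follows from $\log g_\phi\ge\bar J_\phi$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Apply Theorem~\ref{thm:ve}, or Theorem~\ref{thm:mle}, conditionally on the types and the past, with $\alpha=\epsilon/2$. By \eqref{eq:eff}, $G\le e^{-cd}\sqrt N$, so \eqref{eq:acc} gives (i). Since $N\le dn/K$, it also gives $|\hat\pi(a)-n_a/n|=o_P((nK)^{-1/2})$. The central limit theorem for the binomial variable $n_a$ then proves (iii).

For (ii), note that $m\psi(\kappa)\asymp N\to\infty$, so $m_\kappa/(m\psi(\kappa))\to1$ in probability. By (i), we may replace $\hat\theta_\kappa$ by $\hat\theta^f_\kappa$. Given the teams, distinct cells contain independent i.i.d.\ samples. With probability tending to one, $\hat\theta^f_\kappa$ is the image of the sample mean under $(A')^{-1}$. Lyapunov's theorem and the delta method give the stated limit within a batch.

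This convergence is uniform over the types and histories that satisfy the assumptions, because third moments are bounded and variances are bounded below on $\Theta$. Conditioning successively on the histories before batches $T,T-1,\dots,1$ shows that the joint characteristic function converges to the product of the normal ones. \qed

\end{document}
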